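# Stochastic Gradient Richardson-Romberg Markov Chain Monte Carlo under Minimal Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Richardson-Romberg (RR) extrapolation improves the bias of Stochastic Gradient Langevin Dynamics (SGLD) from first to second order in the step size. The central limit theorem of Durmus et al. for the resulting algorithm, SGRRLD, assumes nine derivatives of the test function and five of the stochastic gradient. We determine how much smoothness extrapolation needs, at every order. If the stochastic gradient has $s-1$ derivatives, the test function has $r$, and $m$ chains are combined, then the bias has order $\rho=\min\{m,s,(s+r)/2\}$. Without assuming convexity, we prove a central limit theorem at rate $K^{-\rho/(2\rho+1)}$ after $K$ iterations, with non-asymptotic bounds on the bias and the mean squared error. In particular, SGRRLD keeps its full rate when the stochastic gradient and the gradient of the test function are only Lipschitz. We show that no choice of weights improves the exponent $\min\{s,(s+r)/2\}$. Finally, we save one more derivative of the test function by evaluating it at a random point inside each step. This gives second order for Lipschitz gradients and Lipschitz test functions.

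## 1 Introduction

Stochastic gradient Markov Chain Monte Carlo methods estimate a posterior expectation $\pi(f)$ while reading only a small part of the data at each iteration. The basic method is SGLD [2]. Its bias is linear in the step size $\gamma$, which limits its rate of convergence to $K^{-1/3}$ [3]. Durmus, Şimşekli, Moulines, Badeau and Richard [1] combined two SGLD chains by RR extrapolation. They obtained a bias of order $\gamma^2$, a central limit theorem (CLT) at rate $K^{-2/5}$, and a mean squared error (MSE) of order $K^{-4/5}$.

The higher-order guarantees of this kind require very smooth problems. Pagès and Panloup [7] reached the rate $K^{-m/(2m+1)}$ for every $m$, with exact drifts and smooth coefficients. Ye, Wang, Lin and Kong [8, 9] recently obtained second order with stochastic gradients, using seven or eight derivatives of the potential $U$. When the gradient is only Lipschitz, the recent bias bounds for the Euler scheme are of first order [10, 11].

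In this paper, we show that a bias of order $\gamma^m$ needs only $m$ derivatives of the potential and of the test function, and that fewer derivatives of the potential do not suffice. The table compares the smoothness used for second order. The stability and moment conditions differ between the rows.

| Result | Potential | Test function | Bias |
|---|---|---|---|
| [1] | $C^5$ stochastic gradient, $C^9$ Poisson solution | $C^9$ | $\gamma^2$ |
| [8], extrapolated | $U\in C^7$ | Lipschitz | $\gamma^2\log(1/\gamma)$ |
| [9] | $U\in C^8$ | $C^4$ | $\gamma^2$ |
| Theorems 1 and 2 | Lipschitz stochastic gradient | Lipschitz gradient | $\gamma^2$ |
| Theorem 3 | Lipschitz stochastic gradient | Lipschitz | $\gamma^2$ |

The usual Taylor expansion of the Poisson solution spends two derivatives for each power of $\gamma$. We work instead with an exact elliptic equation for the invariant density of SGLD, and share the derivatives between that density and the test function. A cancellation due to the gradient form of the drift supplies the last half order.

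Our optimality statements concern extrapolation of SGLD. Multilevel and rejection-based algorithms reach the Monte Carlo rate up to logarithms under other assumptions, such as strong convexity or light-tailed gradient noise [14–16]. We do not improve on that rate, and we do not track the dependence on the dimension.

## 2 Preliminaries

### 2.1 Stochastic Gradient Langevin Dynamics

Let $\pi\propto e^{-U}$ be a probability density on $\mathbb R^d$. It is invariant for the diffusion

$$\mathrm dx_t=-\nabla U(x_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t, \tag{1}$$

whose generator is $\mathcal A=\Delta-\nabla U\cdot\nabla$. We denote by $g$ a solution of the Poisson equation $\mathcal Ag=f-\pi(f)$.

A stochastic gradient is a jointly measurable random vector field $G$, with law $\mathcal L$, such that $\mathbb E[G(x)]=\nabla U(x)$ for all $x$. Given step sizes $\eta_\ell$, independent copies $G_\ell$ of $G$ and independent standard Gaussian vectors $Z_\ell$, SGLD iterates

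$$Y_\ell=\theta_{\ell-1}-\eta_\ell G_\ell(\theta_{\ell-1}),\qquad \theta_\ell=Y_\ell+\sqrt{2\eta_\ell}\,Z_\ell. \tag{2}$$

For a small constant step size $\gamma$, its invariant law is denoted by $\pi_\gamma$.

### 2.2 Richardson-Romberg Extrapolation and Smoothness

For smooth problems, $\pi_\gamma(f)$ can be expanded in powers of $\gamma$, following Talay and Tubaro [4]. Multi-step extrapolation [5] removes the first terms. For integers $1\le n_1<\dots<n_m$, the Lagrange weights $w_i=\prod_{j\ne i}n_i/(n_i-n_j)$ satisfy

$$\sum_iw_i=1,\qquad \sum_iw_in_i^{-j}=0\quad(1\le j<m),\qquad \sum_iw_in_i^{-m}=\frac{(-1)^{m-1}}{n_1\cdots n_m}. \tag{3}$$

The variance is controlled by driving the chains with one Brownian motion [5, 6].

For irregular drifts, work on the weak error has focused on orders up to one. On a finite horizon and for measurable $f$, the order is $1/2$ for a bounded drift [12] and essentially $(1+\alpha)/2$ for an $\alpha$-Hölder drift [13]. These values agree with our exponent $(s+r)/2$ at $r=0$.

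## 3 Multi-Step Stochastic Gradient Richardson-Romberg Langevin Dynamics

Fix $m\ge2$ and nonincreasing step sizes $(\gamma_k)_{k\ge1}$. Set $\Gamma_K^{(a)}=\sum_{k=1}^K\gamma_k^a$ and $\Gamma_K=\Gamma_K^{(1)}$. Let $W^1,\dots,W^m$ be standard Brownian motions that are jointly Brownian, with $\mathbb E[W^i_t(W^j_t)^\top]=t\Sigma_{ij}$.

We run $m$ chains (2) from a point $\theta_0$. During iteration $k$, chain $i$ takes $n_i$ steps of size $\gamma_k/n_i$, using the increments of $W^i$ on $[\Gamma_{k-1},\Gamma_k]$. The stochastic gradients are independent of the Brownian motions, independent across iterations, and i.i.d. with law $\mathcal L$ within each chain. Different chains may share them within an iteration. The estimator is

$$\hat\pi_K^{\mathrm R}(f)=\frac1{\Gamma_K}\sum_{i=1}^mw_i\sum_{\ell=1}^{n_iK}\eta^i_\ell f(X^i_\ell),\qquad X^i_\ell=Y^i_\ell+\sqrt{2\eta^i_\ell\tau^i_\ell}\,Z^i_\ell. \tag{4}$$

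We consider two evaluation rules.

- In the *standard rule*, $\tau^i_\ell=1$, so $X_\ell^i=\theta^i_\ell$.
- In the *randomized rule*, the $\tau^i_\ell$ are i.i.d. uniform on $[0,1]$ and independent of everything else. This is a postprocessing step, in the spirit of Vilmart [17], and it requires no further gradient.

With the standard rule and $(n_1,n_2)=(1,2)$, (4) is SGRRLD, except that [1] weights iteration $k$ by $\gamma_{k+1}$. This changes the centered sum by $O(1)$ in $L^2$ and affects none of the results.

## 4 Convergence Analysis

Let $\mathcal P^0$ be the set of Borel functions bounded by a polynomial. For $k\ge1$, let $\mathcal P^k$ be the set of continuous functions whose weak derivatives up to order $k$ are bounded by a polynomial. We fix integers $s\ge2$ and $r\ge0$, and set

$$\rho=\min\{m,\ s,\ (s+r)/2\}.$$

The exact assumptions and the complete proofs are in the supplementary document. **A1** is a Lyapunov condition, **A3** concerns the step sizes, and **A4** is the uniqueness condition of [1] for two coupled copies of (1). The only smoothness assumption, **A2**$(s)$, asks that the moments $\mathbb E[G(x)^{\otimes j}]$ belong to $\mathcal P^{s-1}$. For mini-batch gradients, it holds when the log-prior and each log-likelihood belong to $\mathcal P^s$.

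We begin with the CLT.

**Theorem 1.** *Assume **A1**, **A2**$(s)$, **A3** and **A4**, with $\gamma_k\to0$ and $\Gamma_K\to\infty$. Let $f\in\mathcal P^r$ and use the standard rule.*

*a) If $\Gamma_K^{(1+\rho)}/\sqrt{\Gamma_K}\to0$, then $\sqrt{\Gamma_K}(\hat\pi^{\mathrm R}_K(f)-\pi(f))$ converges in law to $\mathcal N(0,\sigma_{\mathrm R}^2)$.*

*b) If $\Gamma_K^{(1+\rho)}/\sqrt{\Gamma_K}\to\kappa\in(0,\infty)$, then it converges in law to $\mathcal N(\kappa\mu_{\mathrm R},\sigma_{\mathrm R}^2)$.*

*c) If $\Gamma_K^{(1+\rho)}/\sqrt{\Gamma_K}\to\infty$, then $(\Gamma_K/\Gamma_K^{(1+\rho)})(\hat\pi^{\mathrm R}_K(f)-\pi(f))\to\mu_{\mathrm R}$ in probability.*

*With the laws $\Pi_{ij}$ of **A4**, the variance is*

$$\sigma^2_{\mathrm R}=2\sum_iw_i^2\,\pi(|\nabla g|^2)+2\sum_{i\ne j,\ \Sigma_{ij}\neq0}w_iw_j\int\nabla g(x)^\top\Sigma_{ij}\nabla g(y)\,\Pi_{ij}(\mathrm dx,\mathrm dy).$$

*If $\rho=m$, then $\mu_{\mathrm R}=(-1)^{m-1}c_m/(n_1\cdots n_m)$, where $c_m$ is the coefficient of $\gamma^m$ in the expansion of $\pi_\gamma(f)$ in Proposition S6. If $\rho<m$, then $\mu_{\mathrm R}=0$.*

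*Proof (Sketch).* The Poisson equation of the discrete chain splits the error into a martingale, a negligible remainder and an average of stationary biases. This step needs no derivative of $f$. We then expand the density of $\pi_\gamma$ in Sobolev spaces of decreasing order, gaining a factor $\sqrt\gamma$ at each level. See Section S2. $\square$

With a common Brownian motion, each $\Pi_{ij}$ is the diagonal coupling of $\pi$. Then $\sigma_{\mathrm R}^2=2\pi(|\nabla g|^2)$, which is the variance of a single SGLD chain. The steps $\gamma_k\propto k^{-1/(2\rho+1)}$ fall under b) and give the rate $K^{-\rho/(2\rho+1)}$.

We next give non-asymptotic bounds.

**Theorem 2.** *Assume **A1**, **A2**$(s)$ and **A3**. Let $f\in\mathcal P^r$ and use the standard rule. For all $K\ge1$,*

$$\text{BIAS:}\quad\big|\mathbb E[\hat\pi^{\mathrm R}_K(f)]-\pi(f)\big|\le C\,\frac{\Gamma_K^{(1+\rho)}+1}{\Gamma_K},$$

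$$\text{MSE:}\quad\mathbb E\big[(\hat\pi^{\mathrm R}_K(f)-\pi(f))^2\big]\le C\Big\{\Big(\frac{\Gamma_K^{(1+\rho)}}{\Gamma_K}\Big)^2+\frac1{\Gamma_K}\Big\}.$$

*The constant $C$ depends on $U$, $\mathcal L$ and $f$ only through the bounds in the assumptions.*

*Proof (Sketch).* We bound the first two moments of the same decomposition. See Section S3. $\square$

A constant step $\gamma\propto K^{-1/(2\rho+1)}$ gives an MSE of order $K^{-2\rho/(2\rho+1)}$. Three cases illustrate the result.

- For $m=s=r=2$, the rates of [1] hold when $G$ and $\nabla f$ are only Lipschitz.
- For $m=2$ and $s=4$, they hold for every $f\in\mathcal P^0$, including indicator functions.
- The derivatives assumed in [1], if they grow polynomially, give $s=6$ and $r=9$. Six chains then attain an MSE of order $K^{-12/13}$, compared with $K^{-4/5}$ in [1].

The randomized rule needs one derivative fewer of $f$.

**Theorem 3.** *Let $s=m$ and $f\in\mathcal P^{m-1}$. Suppose in addition that $G$ is almost surely $\mathsf L$-Lipschitz for a constant $\mathsf L$. Then Theorems 1 and 2 hold for the randomized rule with $\rho=m$, where $c_m$ now refers to the stationary mean of $f(X_\ell)$.*

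*Proof (Sketch).* The only term that uses the last derivative of $f$ comes from a mollification of $\pi$. Averaging over $\tau$ cancels it exactly. See Section S4. $\square$

## 5 Worst-Case Examples

We now show that the exponents are sharp, using perturbations of a one-dimensional Gaussian model with exact gradients.

**Theorem 4.** *Let $s\ge1$ and $r\ge0$ be integers. Fix $n_1,\dots,n_m$ and any real weights with $\sum_iw_i=1$. There is $c>0$ such that the following holds for every small $\gamma$. There exist a potential $U$ on $\mathbb R$, satisfying **A1** and **A2**$(s)$ with $G=U'$, and a function $f\in\mathcal P^r$, all with bounds independent of $\gamma$, such that*

$$\Big|\sum_iw_i\pi_{\gamma/n_i}(f)-\pi(f)\Big|\ge c\Big(\frac{\gamma}{\log^2\gamma}\Big)^{\min\{s,(s+r)/2\}}.$$

*Proof.* Put $\lambda=\gamma^{-1/2}\log(1/\gamma)$ and $\varepsilon=\lambda^{-s}/2$, and let $t=\gamma/n_i$. Write $O(\gamma^\infty)$ for a term smaller than every power of $\gamma$. Since $\varepsilon\lambda^j\le1/2$ for $j\le s$, the examples below satisfy the assumptions uniformly, with $V=1+x^2$.

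By (2), the characteristic function of $\pi_t$ is $e^{-t\omega^2}\mathbb E[e^{\mathrm i\omega Y}]$, where $Y$ has bounded second moment by Lemma S1. Differentiating in $\omega$ gives

$$\pi_t(x^je^{\mathrm i\omega x})=O(\gamma^\infty)\qquad(0\le j\le2,\ \omega\in\{\lambda,2\lambda\}). \tag{5}$$

*The exponent $(s+r)/2$.* Take $U=x^2/2+\varepsilon\cos\lambda x$ and $f=\lambda^{-r}\cos\lambda x$. Then $\pi_t(f)=O(\gamma^\infty)$ by (5). Expanding $e^{-\varepsilon\cos\lambda x}$ gives $\pi(f)=\lambda^{-r}(-\varepsilon/2+O(\varepsilon^2))$. The bias is therefore at least $c\lambda^{-s-r}$.

*The exponent $s$.* Take $f=x^2$. For $U=x^2/2$ we have $\pi_t(f)=(1-t/2)^{-1}$. If $\sum_iw_in_i^{-j}\ne0$ for some $1\le j\le s$, this example already has bias at least $c\gamma^s$.

Otherwise take $U=x^2/2+\varepsilon x\cos\lambda x$, so that $U'=x(1-\varepsilon\lambda\sin\lambda x)+\varepsilon\cos\lambda x$. Stationarity gives $2\pi_t(xU')=t\pi_t(U'^2)+2$. By (5),

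$$\pi_t(f)=\frac{2+t\varepsilon^2/2}{2-t(1+\varepsilon^2\lambda^2/2)}+O(\gamma^\infty).$$

The extrapolated value is thus $1+O(\gamma^{s+1})$. On the other hand, expanding $e^{-\varepsilon x\cos\lambda x}$ gives

$$\pi(f)=\frac{1+3\varepsilon^2/4}{1+\varepsilon^2/4}+O(\varepsilon^3)=1+\frac{\varepsilon^2}2+O(\varepsilon^3).$$

Hence the bias is at least $c\lambda^{-2s}$. $\square$

For a constant step, the quantity in Theorem 4 is the limit of the bias as $K\to\infty$. Since $c_m=2^{-m}\ne0$ in the unperturbed Gaussian model, none of the three terms defining $\rho$ can be increased in Theorem 2. The first example also shows that the standard rule has worst-case order $m-1/2$ in the setting of Theorem 3. The randomized rule is therefore strictly better there.

## 6 Conclusion

We determined the worst-case order of extrapolated SGLD in terms of the smoothness of the potential and of the test function, and proved the corresponding CLT and non-asymptotic bounds. A Lipschitz gradient is enough for second order. The dependence on the dimension, and the extension to Hamiltonian dynamics, remain to be studied.

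## References

[1] A. Durmus, U. Şimşekli, É. Moulines, R. Badeau, G. Richard. Stochastic gradient Richardson-Romberg Markov chain Monte Carlo. *NIPS*, 2016.

[2] M. Welling, Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. *ICML*, 2011.

[3] Y. W. Teh, A. Thiery, S. Vollmer. Consistency and fluctuations for stochastic gradient Langevin dynamics. *JMLR*, 2016.

[4] D. Talay, L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.*, 1990.

[5] G. Pagès. Multi-step Richardson-Romberg extrapolation: remarks on variance control and complexity. *Monte Carlo Methods Appl.*, 2007.

[6] V. Lemaire, G. Pagès, F. Panloup. Invariant distribution of duplicated diffusions and application to Richardson-Romberg extrapolation. arXiv:1302.1651.

[7] G. Pagès, F. Panloup. Weighted multilevel Langevin simulation of invariant measures. *Ann. Appl. Probab.*, 2018.

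[8] X. Ye, Y. Wang, G. Lin, C. X. Kong. Stochastic gradient Leimkuhler-Matthews integrator with second order discretization error. arXiv:2610.24781.

[9] X. Ye, Y. Wang, G. Lin, C. X. Kong. Nonconvex stochastic gradient sampling at second order accuracy via noise correction. arXiv:2612.02923.

[10] F. Pedrotti, P. A. Whalley. Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430.

[11] D. Paulin, P. A. Whalley. Theoretical guarantees for stochastic gradient Langevin dynamics. arXiv:2610.01651.

[12] O. Bencheikh, B. Jourdain. Convergence in total variation of the Euler-Maruyama scheme applied to diffusion processes with measurable drift coefficient and additive noise. arXiv:2005.09354.

[13] T. Holland. A note on the weak rate of convergence for the Euler-Maruyama scheme with Hölder drift. arXiv:2206.12830.

[14] M. B. Giles, M. B. Majka, Ł. Szpruch, S. Vollmer, K. Zygalakis. Multilevel Monte Carlo methods for the approximation of invariant measures of stochastic differential equations. arXiv:1605.01384.

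[15] M. B. Majka, M. Sabate-Vidales, Ł. Szpruch. Multi-index antithetic stochastic gradient algorithm. arXiv:2006.06102.

[16] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.

[17] G. Vilmart. Postprocessed integrators for the high order integration of ergodic SDEs. *SIAM J. Sci. Comput.*, 2015.

[18] R. Douc, É. Moulines, P. Priouret, P. Soulier. *Markov Chains*. Springer, 2018.

[19] D. Gilbarg, N. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[20] A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[21] D. Lamberton, G. Pagès. Recursive computation of the invariant distribution of a diffusion. *Bernoulli*, 2002.

[22] S. Ethier, T. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[23] P. Hall, C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

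[24] F. Murat. Compacité par compensation. *Ann. Scuola Norm. Sup. Pisa*, 1978.

---

# Supplementary Document

## S1 Assumptions and Notation

**Notation.** Let $\langle x\rangle=(1+|x|^2)^{1/2}$ and $|u|_q=\sup_x\langle x\rangle^{-q}|u(x)|$. For $k\in\mathbb Z$, consider the weighted Sobolev norms $\|\langle x\rangle^qu\|_{H^k}$, $q\in\mathbb R$. We write $u\in\mathcal H^k_+$ if all of them are finite, and $u\in\mathcal H_-^k$ if one of them is. Thus $\mathcal P^k\subset\mathcal H^k_-$. The pairing of $\mathcal H^k_+$ with $\mathcal H_-^{-k}$ is $\langle\cdot,\cdot\rangle$. We use the following standard facts.

- Differentiation lowers $k$ by one, and $J=(I-\Delta)^{-1}$ raises it by two.
- Multiplication by an element of $\mathcal P^{s-1}$ preserves $\mathcal H^k_\pm$ for $|k|\le s-1$, by the Leibniz rule and duality.
- Translations are strongly continuous, and their norms grow polynomially in the shift.
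- The kernels of $J$ and $\nabla J$ decay exponentially and belong to $L^t$ for $1\le t<d/(d-1)$. By Young's inequality, with polynomial weights,

$$J,\ \nabla J:\ L^t\to L^{t'},\qquad 1/t'=1/t-1/(2d)\ge0. \tag{S1}$$

**A1.** *There are $c_0,C_0>0$ and $V\in C^2(\mathbb R^d)$ with bounded Hessian such that $c_0\langle x\rangle^2\le V\le C_0\langle x\rangle^2$ and $\nabla V\cdot\nabla U\ge c_0V-C_0$. For every $q\ge1$, $\mathbb E|G(x)|^q\le C_q\langle x\rangle^q$.*

This follows from A1 of [1], read with a positive drift constant. Indeed, that condition bounds $|\nabla\sqrt V|$ from below outside a compact set, so following the gradient flow of $\sqrt V$ gives $V\ge c\langle x\rangle^2$.

**A2**$(s)$**.** *For $1\le j\le3s$, the function $M_j(x)=\mathbb E[G(x)^{\otimes j}]$ belongs to $\mathcal P^{s-1}$.*

In particular, $\nabla U=M_1\in\mathcal P^{s-1}$.

**A3.** *The sequence $(\gamma_k)$ is nonincreasing, and $\gamma_{K_1}\le\bar\gamma$ for some $K_1$, where $\bar\gamma\in(0,1]$ is the threshold described below.*

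**A4.** *Whenever $i\ne j$ and $\Sigma_{ij}\ne0$, the pair of solutions of (1) driven by $(W^i,W^j)$ has a unique invariant law $\Pi_{ij}$.*

This condition is empty for independent Brownian motions. For a common one, it holds for instance when $U$ is strictly convex [6].

**Conventions.** An estimate in $\mathcal H^k_-$ is meant for some weight. An estimate in $\mathcal H^k_+$ is meant for every weight $q$, and for $\gamma$ below a threshold depending on $q$. The proof of each theorem uses finitely many weights, and this determines $\bar\gamma$.

The constants $C,c,\bar\gamma$ depend only on $d,s,r,(n_i),\theta_0,K_1$, an upper bound on $\gamma_1$, and the assumed bounds on $V$, $G$, $M_j$ and $f$. In the expansions below, all coefficients are bounded by such constants, and each $o(\gamma^a)$ term is also at most $C\gamma^a$.

We take $K_1=1$ in the proofs. This is no restriction: the first $K_1$ iterations keep all moments finite and add $O(1)$ to the sums, and only the moments of the starting points are used.

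**The target.** For $q\ge1$, **A1** gives $\mathcal AV^q\le C-cV^q$. Let $\zeta$ be smooth, concave, nondecreasing, equal to the identity on $[0,n]$, and eventually constant. Then

$$0=\pi(\mathcal A\zeta(V^q))\le\pi\big(\zeta'(V^q)(C-cV^q)\big).$$

Letting $n\to\infty$ bounds every moment of $\pi$. Since $|\nabla\log\pi|\le C\langle x\rangle$, the value $\pi(x)$ is comparable to the average of $\pi$ on the ball of radius $1/\langle x\rangle$ around $x$. Hence $\pi$ decays faster than any power, and $\pi\in\mathcal H_+^s$.

**Operators.** We omit the subscript $\gamma$ when it is clear. For a function $\varphi$ and a vector field $v$, let

$$Q=e^{\gamma\Delta},\qquad S=\int_0^1e^{t\gamma\Delta}\mathrm dt,\qquad T\varphi(x)=\mathbb E[\varphi(x-\gamma G(x))],$$

$$Fv(x)=\int_0^1\mathbb E[G(x)\cdot v(x-t\gamma G(x))]\,\mathrm dt.$$

The kernel of SGLD is $P=TQ$. With $\beta(z)=z/(e^z-1)$, define the Fourier multipliers

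$$B=\beta(-\gamma\Delta),\qquad\Lambda=-\int_0^\gamma\beta'(-t\Delta)\,\mathrm dt.$$

The operator $B$ is convolution with $\chi_\gamma=\gamma^{-d/2}\chi(\cdot/\sqrt\gamma)$, where $\chi$ is a radial Schwartz function of integral one. Comparing symbols gives

$$Q-I=\gamma\Delta S,\qquad Q=BS,\qquad S^{-1}=B-\gamma\Delta,\qquad\Delta\Lambda=B-I.$$

Since $T-I=-\gamma F\nabla$, we obtain the exact identities

$$P-I=\gamma(\Delta-FB\nabla)S,\qquad QT-I=\gamma S\mathcal A_\gamma,\qquad\text{where }\mathcal A_\gamma=\Delta-BF\nabla. \tag{S2}$$

## S2 Asymptotic Analysis

Let $\nu_\gamma=\pi_\gamma TS$, so that $\nu_\gamma B=\pi_\gamma$. To treat both rules together, set $\varphi_\gamma=B_\gamma f$ for the standard rule and $\varphi_\gamma=f$ for the randomized rule. After a step of size $\gamma$ from $x$, the mean of $f(X_\ell)$ is $TS\varphi_\gamma(x)$. The stationary mean and the extrapolated stationary bias are therefore

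$$\mathsf m(\gamma)=\nu_\gamma(\varphi_\gamma),\qquad\mathsf b(\gamma)=\sum_iw_i\mathsf m(\gamma/n_i)-\pi(f).$$

For the standard rule, $\mathsf m(\gamma)=\pi_\gamma(f)$.

### S2.1 Proof of Theorem 1

Write $\vartheta^i_k=\theta^i_{n_ik}$ and

$$\xi_k=\sqrt2\sum_iw_i\nabla g(\vartheta^i_{k-1})\cdot(W^i_{\Gamma_k}-W^i_{\Gamma_{k-1}}).$$

Define $\mathcal R_K$ by

$$\Gamma_K(\hat\pi^{\mathrm R}_K(f)-\pi(f))=\sum_{k=1}^K\gamma_k\mathsf b(\gamma_k)-\sum_{k=1}^K\xi_k+\mathcal R_K. \tag{S3}$$

The three terms are treated below.

1. Proposition S6 and (3) give $\mathsf b(\gamma)=\mu_{\mathrm R}\gamma^\rho+o(\gamma^\rho)$. The first sum is thus $(\mu_{\mathrm R}+o(1))\Gamma_K^{(1+\rho)}+O(1)$.
2. By Lemma S5, $\Gamma_K^{-1/2}\sum_k\xi_k$ converges in law to $\mathcal N(0,\sigma^2_{\mathrm R})$.
3. By Lemma S4, $\mathbb E[\mathcal R_K^2]\le C(1+\Gamma_K^{(3/2)})=o(\Gamma_K)$.

Dividing (S3) by $\sqrt{\Gamma_K}$ gives a) and b). Dividing it by $\Gamma_K^{(1+\rho)}$ gives c). $\square$

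### S2.2 The Poisson Equations

**Lemma S1.** *Assume **A1** and let $q\ge2$. For small $\gamma$, $P$ has a unique invariant law $\pi_\gamma$, and*

$$\pi_\gamma(\langle x\rangle^q)\le C,\qquad|P^n\varphi-\pi_\gamma(\varphi)|_q\le Ce^{-c\gamma n}|\varphi|_q.$$

*For small step sizes, the chain (2) satisfies $\sup_\ell\mathbb E\langle\theta_\ell\rangle^q\le C$.*

*Proof.* Let $V_q=(V/c_0)^{q/2}$, whose Hessian is $O(\langle x\rangle^{q-2})$. For small $\gamma$, a second-order Taylor expansion gives

$$PV_q\le V_q-\gamma\nabla U\cdot\nabla V_q+C(\gamma^2\langle x\rangle^2+\gamma)\langle x\rangle^{q-2}\le(1-c\gamma)V_q+C\gamma.$$

This yields the moment bounds. It also gives $P^{n_0}V_q\le e^{-c}V_q+C$ for $n_0=\lceil1/\gamma\rceil$.

Let $(\omega_\ell)$ be the Gaussian random walk from $x$ with step covariance $2\gamma I$. Conditionally on $G_1,\dots,G_{n_0}$, its relative entropy with respect to the SGLD path is $(\gamma/4)\sum_{\ell\le n_0}\mathbb E_\omega|G_\ell(\omega_{\ell-1})|^2$. Convexity and data processing then give

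$$\mathrm{KL}\big(\mathcal N(x,2n_0\gamma I)\,\big\|\,P^{n_0}(x,\cdot)\big)\le C\langle x\rangle^2.$$

Recall that $\mu(A)\log(1/\mu'(A))\le\mathrm{KL}(\mu\|\mu')+\log2$, and note that $n_0\gamma\in[1,2]$. For $x$ in a fixed ball, it follows that $P^{n_0}(x,A)\ge\delta$ whenever $\mathcal N(0,I)(A)\ge1/2$, with $\delta>0$ independent of $\gamma$.

For $x,y$ in this ball, let $A$ be the set where the density of $P^{n_0}(x,\cdot)$ is smaller than that of $P^{n_0}(y,\cdot)$. Either $A$ or $A^c$ has Gaussian measure at least $1/2$. So the two laws have overlap $P^{n_0}(x,A)+P^{n_0}(y,A^c)\ge\delta$.

Harris' theorem [18, Section 19.4] states that a geometric drift inequality for $V_q$, with a uniform pairwise overlap on a sufficiently large sublevel set, implies a unique invariant law and geometric convergence in the $V_q$-weighted norm. Its constants depend only on those of the two conditions. Applying it to $P^{n_0}$ proves the lemma. $\square$

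**Lemma S2.** *Let $q\ge2$ and $|\varphi|_q\le1$. There is $h=h_\gamma[\varphi]\in C^1$ with $h(0)=0$ and $\mathcal A_\gamma h=\varphi-\nu_\gamma(\varphi)$, such that*

$$|h|_q+|\nabla h|_{q+1}\le C,\qquad|\nabla h(x+y)-\nabla h(x)|\le C|y|^{1/2}(\langle x\rangle+|y|)^{q+2}.$$

*For any prescribed polynomial growth and small $\gamma$, every $u\in C^1\cap\mathcal P^1$ with that growth for which $\mathcal A_\gamma u-\varphi$ is constant differs from $h$ by a constant.*

*Proof.* Put $\bar\varphi=\varphi-\nu_\gamma(\varphi)$, and define

$$\hat g=-\gamma\sum_{n\ge0}P^nTS\bar\varphi,\qquad h=Q\hat g-\gamma S\bar\varphi.$$

Lemma S1 gives $|h|_q\le C$. We have $Th=\hat g$, hence $(QT-I)h=\gamma S\bar\varphi$. Since $S$ is invertible on tempered distributions, (S2) gives $\mathcal A_\gamma h=\bar\varphi$.

The gradients of the kernels of $Q$ and $S$ are integrable against any polynomial. So $h\in C^1$ and $N=|\nabla h|_{q+1}$ is finite. The equation then gives $|\Delta h|_{q+2}\le C(N+1)$. We use the interior estimate [19, Theorem 3.9], which extends to bounded distributional Laplacians by mollification:

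$$|\nabla h(x)|\le C\Big(\delta^{-1}\sup_{|y-x|\le\delta}|h(y)|+\delta\sup_{|y-x|\le\delta}|\Delta h(y)|\Big).$$

Taking $\delta=\epsilon/\langle x\rangle$ gives $N\le C/\epsilon+C\epsilon(N+1)$. A small fixed $\epsilon$ yields $N\le C$. The same theorem controls the local $1/2$-Hölder norm of $\nabla h$ by the suprema of $|h|$ and $|\Delta h|$ on unit balls. It remains to subtract $h(0)$.

For uniqueness, suppose $\mathcal A_\gamma u$ is constant. Then $(QT-I)u$ is constant, and integration against $\pi_\gamma T$ shows that it vanishes. Thus $PTu=Tu$, so $Tu$ is constant by Lemma S1. Hence $u=QTu$ is constant. $\square$

**Lemma S3.** *a) Let $f\in\mathcal P^0$ and $h_\gamma=h_\gamma[\varphi_\gamma]$. For some $q$,*

$$|h_\gamma-h_{\gamma'}|_q+|\nabla h_\gamma-\nabla h_{\gamma'}|_q\le C|\sqrt\gamma-\sqrt{\gamma'}|.$$

*The limit $g=\lim_{\gamma\to0}h_\gamma$ solves $\mathcal Ag=f-\pi(f)$.*

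*b) For $0\le k\le s-1$ and $f\in\mathcal H^k_-$, this equation has a solution $g\in\mathcal H^{k+2}_-$. It is unique in $\mathcal H^1_-$ up to a constant, and $f\mapsto\nabla g$ is bounded from $\mathcal H_-^k$ to $\mathcal H_-^{k+1}$.*

*Proof.* a) Let $\gamma'<\gamma$ and $\delta=\sqrt\gamma-\sqrt{\gamma'}$. All bounds in this part are in polynomially weighted supremum norms. Let $\psi=F_{\gamma'}\nabla h_{\gamma'}+f$ for the standard rule, and $\psi=F_{\gamma'}\nabla h_{\gamma'}$ for the randomized rule. Set $u=(\Lambda_\gamma-\Lambda_{\gamma'})\psi$, so that $\Delta u=(B_\gamma-B_{\gamma'})\psi$. Subtracting the two Poisson equations gives

$$\mathcal A_\gamma(h_\gamma-h_{\gamma'}-u)=B_\gamma F_\gamma\nabla u+B_\gamma(F_\gamma-F_{\gamma'})\nabla h_{\gamma'}+\text{constant}.$$

The operators $\beta'(-t\Delta)$ and $\nabla\beta'(-t\Delta)$ have norms $O(1)$ and $O(t^{-1/2})$. So $u$ and $\nabla u$ are $O(\delta)$.

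Next, $F_t\nabla h_{\gamma'}(x)$ is the average over $[0,t]$ of $a(t')=\mathbb E[G(x)\cdot\nabla h_{\gamma'}(x-t'G(x))]$. Lemma S2 gives $a(t')-a(0)=O(\sqrt{t'})$. Hence

$$\partial_tF_t\nabla h_{\gamma'}=t^{-1}\big(a(t)-F_t\nabla h_{\gamma'}\big)=O(t^{-1/2}),$$

and $(F_\gamma-F_{\gamma'})\nabla h_{\gamma'}=O(\delta)$. Lemma S2 now proves the estimate.

Passing to the limit in the sense of distributions shows that $\mathcal Ag-f$ is constant. The constant is $-\pi(f)$, because $\langle\pi,\mathcal Ag\rangle=0$ by integration by parts.

b) Let $\mathcal K=J-\nabla U\cdot\nabla J$. Then $-\mathcal AJf=f-\mathcal Kf$, and so $\pi(\mathcal Kf)=\pi(f)$. By (S1), $\mathcal K^df\in\mathcal P^0$. If $g_0$ is the solution for $\mathcal K^df$ given by a), then

$$g=g_0-J\sum_{i<d}\mathcal K^if\in\mathcal H^1_-$$

is a solution for $f$. Iterating $g=J(g-\nabla U\cdot\nabla g-f+\pi(f))$ gives $g\in\mathcal H^{k+2}_-$, and each step is bounded. Finally, if $\mathcal Ag=0$, pairing with $\pi g$ gives $\pi(|\nabla g|^2)=0$. $\square$

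### S2.3 The Remainder and the Fluctuation Term

**Lemma S4.** *For $f\in\mathcal P^0$ and either rule, $|\mathbb E[\mathcal R_K]|\le C$ and $\mathbb E[\mathcal R_K^2]\le C(1+\Gamma_K^{(3/2)})$.*

*Proof.* We use a parameter-dependent Poisson equation, as in stochastic approximation [20]. Fix a chain, omit its index, and set $g_\eta=T_\eta h_\eta$. By (S2),

$$(P_\eta-I)g_\eta=\eta\big(T_\eta S_\eta\varphi_\eta-\mathsf m(\eta)\big).$$

Let $D_\ell$ be $g_{\eta_\ell}(\theta_\ell)-\eta_\ell f(X_\ell)$ minus its conditional mean given the past of this chain. Then

$$\eta_\ell\{f(X_\ell)-\mathsf m(\eta_\ell)\}=g_{\eta_\ell}(\theta_\ell)-g_{\eta_\ell}(\theta_{\ell-1})-D_\ell.$$

By Lemmas S2 and S3, for some $q$ we have $|g_\eta-h_\eta|_q\le C\eta$ and $|g_\eta-g_{\eta'}|_q\le C|\sqrt\eta-\sqrt{\eta'}|$. The steps are nonincreasing, so summation by parts bounds $\sum_\ell\{g_{\eta_\ell}(\theta_\ell)-g_{\eta_\ell}(\theta_{\ell-1})\}$ in $L^2$.

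Suppose that step $\ell$ belongs to iteration $k$. The increments $\theta_\ell-\theta_{\ell-1}$ and $\theta_{\ell-1}-\vartheta_{k-1}$ are $O(\sqrt{\gamma_k})$ in every moment that we use. The Hölder bound on $\nabla h_\eta$ and the estimate $|\nabla h_\eta-\nabla g|_q\le C\sqrt\eta$ therefore give

$$D_\ell=\sqrt{2\eta_\ell}\,\nabla g(\vartheta_{k-1})\cdot Z_\ell+D'_\ell,\qquad\mathbb E[(D'_\ell)^2]\le C\gamma_k^{3/2}.$$

The $D'_\ell$ are martingale increments. Summing over $\ell$, and then over the chains with weights $w_i$, proves both bounds. $\square$

**Lemma S5.** *Let $f\in\mathcal P^0$. Under the other assumptions of Theorem 1, $\Gamma_K^{-1/2}\sum_{k\le K}\xi_k$ converges in law to $\mathcal N(0,\sigma_{\mathrm R}^2)$.*

*Proof.* Let $\mathcal F_k$ be generated by the first $k$ iterations. The $\xi_k$ are martingale increments, with $\sum_{k\le K}\mathbb E[\xi_k^4]\le C\Gamma^{(2)}_K=o(\Gamma_K^2)$ and

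$$\mathbb E[\xi_k^2\mid\mathcal F_{k-1}]=2\gamma_k\sum_{i,j}w_iw_j\nabla g(\vartheta^i_{k-1})^\top\Sigma_{ij}\nabla g(\vartheta^j_{k-1}).$$

By the martingale CLT [23, Corollary 3.1], it suffices to show that the sum of these conditional variances, divided by $\Gamma_K$, tends to $\sigma_{\mathrm R}^2$ in probability.

We follow the argument of [21]. Fix $i\ne j$ with $\Sigma_{ij}\neq0$. Put $z_k=(\vartheta^i_k,\vartheta^j_k)$ and $\hat\Pi_K=\Gamma_K^{-1}\sum_{k\le K}\gamma_k\delta_{z_{k-1}}$, and let $\mathcal A_{ij}$ be the generator of the pair of diffusions in **A4**. Since $\nabla U\in\mathcal P^1$, Taylor's formula gives, for $\psi\in C_c^\infty(\mathbb R^{2d})$,

$$\mathbb E[\psi(z_k)-\psi(z_{k-1})\mid\mathcal F_{k-1}]=\gamma_k\mathcal A_{ij}\psi(z_{k-1})+O(\gamma_k^{3/2})\quad\text{in }L^2.$$

The associated martingale has variance $O(\Gamma_K)$. Hence $\hat\Pi_K(\mathcal A_{ij}\psi)\to0$ in $L^2$.

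By Lemma S1 the random measures $\hat\Pi_K$ are tight. Using a countable dense family of test functions, every limit in law almost surely annihilates all the functions $\mathcal A_{ij}\psi$. By Echeverría's theorem [22, Theorem 4.9.17], such a probability measure is the marginal of a stationary solution of the martingale problem. It equals $\Pi_{ij}$ by **A4**.

Thus $\hat\Pi_K\to\Pi_{ij}$ in probability, and the moment bounds extend this convergence to the continuous, polynomially growing integrand above. For $i=j$, the same argument applies to (1), whose unique invariant law is $\pi$. $\square$

### S2.4 The Bias Term

**Proposition S6.** *Assume **A1** and **A2**$(s)$. For $f\in\mathcal P^r$ and $\rho_*=\min\{s,(s+r)/2\}$, there are numbers $c_j$ such that*

$$\pi_\gamma(f)=\pi(f)+\sum_{1\le j\le\rho_*}c_j\gamma^j+o(\gamma^{\rho_*}).$$

The proof uses three lemmas. We write $u_\gamma\in\mathcal E_\pm(k,i)$ if $u_\gamma$ is a polynomial in $\gamma$ with coefficients in $\mathcal H^k_\pm$, plus a remainder that is $o(\gamma^{i/2})$ in $\mathcal H^k_\pm$. Define

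$$L_bu=\frac{\operatorname{div}^b(M_{b+1}u)}{(b+1)!},\qquad E'_\gamma=\sum_{b=1}^{3s-1}\gamma^bBL_b,\qquad E_\gamma=(B-I)L_0+E'_\gamma.$$

These operators map scalar functions to vector fields, and $L_0u=u\nabla U$.

**Lemma S7.** *a) For $k,i\in\mathbb Z$ and $u\in\mathcal H^k_\pm$,*

$$Bu=\sum_{0\le j\le i/2}\frac{\beta^{(j)}(0)}{j!}(-\gamma\Delta)^ju+o(\gamma^{i/2})\quad\text{in }\mathcal H^{k-i}_\pm.$$

*The same holds with $\beta'$ in place of $\beta$.*

*b) For $|k|\le s-1$, $i\ge0$ and $u\in\mathcal H^k_+$, we have $E_\gamma u\in\mathcal E_+(k-i,i)$ and $E'_\gamma u\in\mathcal E_+(k-i,i+1)$, with zero constant terms. As an operator, $E_\gamma$ is uniformly bounded on $\mathcal H^k_+$, and is $O(\sqrt\gamma)$ from $\mathcal H^k_+$ to $\mathcal H^{k-1}_+$.*

*Proof.* a) We have $Bu=\int\chi(z)u(\cdot-\sqrt\gamma z)\,\mathrm dz$. For $i\ge0$, the map $z\mapsto u(\cdot-z)$ is $C^i$ into each relevant weighted $H^{k-i}$, with polynomially growing derivatives. Apply Taylor's formula and dominated convergence, noting that the odd moments of $\chi$ vanish. For $i<0$, differentiating the kernel gives $O(\gamma^{i/2})$, and density of smooth functions improves this to $o(\gamma^{i/2})$. In both cases, the $O(\gamma^{i/2})$ bound is uniform on bounded sets of $u$.

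b) Since $L_bu\in\mathcal H_+^{k-b}$, part a) with $i-b$ in place of $i$ gives $\gamma^bBL_bu\in\mathcal E_+(k-i,i+b)$. Now sum over $b$. The operator bounds are the uniform versions of the cases $i=0$ and $i=1$. $\square$

By Lemma S3 b), the formula $\langle Rv,f\rangle=\langle v,\nabla g\rangle$ defines a bounded operator

$$R:\mathcal H^k_+\to\mathcal H^{k+1}_+ \tag{S4}$$

for $-s\le k\le-1$. Taking $f=\mathcal A\psi$ with $\psi\in C_c^\infty$ shows that $u=Rv$ solves $u=Ju+J\operatorname{div}(u\nabla U+v)$. Iterating this identity extends (S4) to $-s\le k\le s-1$.

**Lemma S8.** *The density $p$ of $\pi_\gamma$ satisfies*

$$p-\pi=R(E_\gamma p+e_\gamma),\qquad e_\gamma=O(\gamma^{s+1/2})\ \text{in }\mathcal H_+^{s-1}. \tag{S5}$$

*There are $p_j\in\mathcal H_+^{s-2j}$, $1\le j\le s-1$, such that for every integer $1\le\ell\le2s-1$,*

$$p=\pi+\sum_{1\le j\le\ell/2}\gamma^jp_j+o(\gamma^{\ell/2})\quad\text{in }\mathcal H_+^{s-\ell}, \tag{S6}$$

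$$E_\gamma(p-\pi)\in\mathcal E_+(s-\ell-1,\ell+1). \tag{S7}$$

*Proof. Step 1: the stationary equation.* Apply the first identity in (S2) to $S^{-1}\psi$, where $\psi$ is a Schwartz function, and integrate against $\pi_\gamma$. This gives $\Delta p+\operatorname{div}\mathsf j=0$, where

$$\mathsf j(y)=\int\!\!\int_0^1\mathbb E\big[G(x)\chi_\gamma(y-x+t\gamma G(x))\big]\,\mathrm dt\,p(x)\,\mathrm dx.$$

Since $\chi$ is a Schwartz function, for all $i,n\ge0$,

$$|D^i\chi_\gamma(y-x+t\gamma G)|\le C\gamma^{-(d+i)/2}\big\langle(y-x)/\sqrt\gamma\big\rangle^{-n}\langle G\rangle^n. \tag{S8}$$

By **A1** and Young's inequality, each weighted $L^t$ norm of $\mathsf j$ is bounded by a weighted $L^t$ norm of $p$, uniformly in $\gamma$. Lemma S1 bounds $p$ in weighted $L^1$. Applying (S1) $d$ times to $p=Jp+\operatorname{div}J\mathsf j$ therefore bounds $p$ in $\mathcal H^0_+$.

Now expand $\chi_\gamma$ around $y-x$, keeping the terms of order less than $3s$. This gives

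$$\mathsf j=\sum_{b<3s}\gamma^bBL_bp+e_\gamma=p\nabla U+E_\gamma p+e_\gamma.$$

By (S8), $D^ie_\gamma=O(\gamma^{(3s-i)/2})$ in $\mathcal H_+^0$. Taking $i\le s-1$ gives the bound on $e_\gamma$. For $f\in\mathcal H_-^0$, testing the stationary equation against $g\in\mathcal H^2_-$ gives

$$\langle p-\pi,f\rangle=\langle p,\mathcal Ag\rangle=\langle E_\gamma p+e_\gamma,\nabla g\rangle.$$

This is (S5).

*Step 2: the case $\ell=1$.* By (S4), (S5) and Lemma S7 b), the bound on $p$ improves successively from $\mathcal H^0_+$ to $\mathcal H_+^{s-1}$. Then $E_\gamma p=O(\sqrt\gamma)$ in $\mathcal H_+^{s-2}$, so $p-\pi=O(\sqrt\gamma)$ in $\mathcal H_+^{s-1}$. It follows that $E_\gamma p=E_\gamma\pi+O(\gamma)=o(\sqrt\gamma)$ in $\mathcal H_+^{s-2}$. A further use of (S5) proves (S6) for $\ell=1$.

*Step 3: induction.* Suppose (S6) holds at level $\ell$. For each $1\le j\le\ell/2$, Lemma S7 b) with $k=s-2j$ and $i=\ell+1-2j$ gives

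$$\gamma^jE_\gamma p_j\in\mathcal E_+(s-\ell-1,\ell+1).$$

Since $|s-\ell|\le s-1$, the image under $E_\gamma$ of the remainder in (S6) is $o(\gamma^{(\ell+1)/2})$ in $\mathcal H_+^{s-\ell-1}$. This proves (S7) at level $\ell$.

Lemma S7 b) with $k=s-1$ also gives $E_\gamma\pi\in\mathcal E_+(s-\ell-2,\ell+1)$. If $\ell\le2s-2$, then $s-\ell-2\ge-s$, so (S4) and (S5) yield $p-\pi\in\mathcal E_+(s-\ell-1,\ell+1)$. The coefficients of an expansion are unique as distributions, so the earlier ones are unchanged. A new coefficient appears only when $\ell+1=2j$, and it lies in $\mathcal H^{s-2j}_+$. This is (S6) at level $\ell+1$. $\square$

The induction stops at order $s-1/2$. The next lemma supplies the missing half order, and it relies on the relation $\nabla\pi=-\pi\nabla U$.

**Lemma S9.** *For every vector field $v\in\mathcal H^s_-$, the quantity $\langle B\pi,\nabla U\cdot v\rangle$ is a polynomial in $\gamma$ plus $o(\gamma^s)$.*

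*Proof.* Fix a unit vector $e$. Write $\partial=e\cdot\nabla$ and $u^t=u(\cdot-te)$, and set $\phi_e(t)=\langle\pi^t,\nabla U\cdot v\rangle$. Since $\pi\in\mathcal H^s_+$ and $\nabla U\cdot v\in\mathcal H^{s-1}_-$, the function $\phi_e$ is $C^{2s-1}$, and

$$\phi_e^{(2s-1)}(t)=(-1)^s\big\langle(\partial^s\pi)^t,\partial^{s-1}(\nabla U\cdot v)\big\rangle.$$

Write $\equiv$ for equality up to a function of $t$ that is differentiable at zero. We use two sources of such functions.

(i) A pairing $\langle u^t,\tilde u\rangle$ is $C^1$ if one factor has Sobolev index one and the other has index zero.

(ii) If $u\in\mathcal H^1_+$, $b\in\mathcal P^0$ and $\tilde u\in\mathcal H^0_-$, then $t^{-1}\int(u^t-u)\,b^t\,\tilde u$ has a limit as $t\to0$. Indeed, $(u^t-u)/t\to-\partial u$ in $\mathcal H^0_+$. Also $b^t\to b$ locally in measure with a polynomial bound, so $b^t\tilde u\to b\tilde u$ in $\mathcal H^0_-$.

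Let $a=\partial^{s-1}U\in\mathcal P^1$ and $w=\pi v\in\mathcal H^1_+$. The Leibniz rule gives

$$\partial^s\pi+\pi\,\partial a\in\mathcal H^1_+,\qquad\partial^{s-1}(\nabla U\cdot v)-v\cdot\nabla a\in\mathcal H^1_-.$$

By (i) and then (ii),

$$(-1)^{s+1}\phi_e^{(2s-1)}(t)\equiv\int\pi^t(\partial a)^t\,v\cdot\nabla a\equiv\int(\partial a)^t\,w\cdot\nabla a=:\psi(t).$$

We now use the classical integration by parts behind the div-curl lemma [24]:

$$\int\big\{(\partial a)^t\,w\cdot\nabla a-\partial a\;w\cdot(\nabla a)^t\big\}=\int a^t\,(\partial a\,\operatorname{div}w-\partial w\cdot\nabla a).$$

For smooth functions this holds because the second derivatives of $a$ cancel, and it extends to our case by approximation. The right side is $C^1$ by (i). A change of variables and (ii) then give

$$\psi(t)\equiv\int\partial a\;w\cdot(\nabla a)^t=\int(\partial a)^{-t}\,w^{-t}\cdot\nabla a\equiv\psi(-t).$$

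Thus $\phi_e^{(2s-1)}(t)-\phi_e^{(2s-1)}(-t)$ is differentiable at zero. This function is the derivative of order $2s-1$ of $\phi_e(t)+\phi_e(-t)$. The latter is therefore an even polynomial of degree at most $2s$, plus $o(t^{2s})$.

By the Cauchy-Schwarz inequality, all the difference quotients in (i) and (ii) are bounded by $C\langle t\rangle^q$, uniformly in $e$. The coefficients of the polynomial are hence bounded, and the remainder is at most $Ct^{2s}\langle t\rangle^q$. Since $\chi$ is even,

$$\langle B\pi,\nabla U\cdot v\rangle=\frac12\int\chi(z)\big\{\phi_{z/|z|}(\sqrt\gamma|z|)+\phi_{z/|z|}(-\sqrt\gamma|z|)\big\}\,\mathrm dz.$$

Dominated convergence completes the proof. $\square$

*Proof of Proposition S6.* If $r\le s-1$, pair (S6) at level $\ell=s+r$ with $f$.

For the remaining case, first let $f\in\mathcal P^{s-1}$, so that $\nabla g\in\mathcal H^s_-$. We have $L_0\pi=-\nabla\pi$ and $\Delta g=f-\pi(f)+\nabla U\cdot\nabla g$. Hence

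$$\langle(B-I)L_0\pi,\nabla g\rangle=\langle(B-I)\pi,f\rangle+\langle(B-I)\pi,\nabla U\cdot\nabla g\rangle.$$

Combining this with (S5) gives

$$\langle p-B\pi,f\rangle=\langle E_\gamma(p-\pi)+E'_\gamma\pi+e_\gamma,\nabla g\rangle+\langle(B-I)\pi,\nabla U\cdot\nabla g\rangle.$$

By (S7) with $\ell=2s-1$, we have $E_\gamma(p-\pi)\in\mathcal E_+(-s,2s)$. By Lemma S7 b) with $k=s-1$ and $i=2s-1$, so does $E'_\gamma\pi$. Lemma S9 handles the last term. We conclude that

$$\langle p-B\pi,f\rangle\ \text{ is a polynomial in }\gamma\text{ plus }o(\gamma^s),\qquad\text{for all }f\in\mathcal P^{s-1}. \tag{S9}$$

If $r\ge s$, Lemma S7 a) with $k=s$ and $i=2s$ shows that $\langle B\pi,f\rangle$ has the same form. So $\pi_\gamma(f)$ does too, and its constant term is $\pi(f)$ by (S6). $\square$

## S3 Non-asymptotic Analysis

*Proof of Theorem 2.* Proposition S6 and (3) give $|\mathsf b(\gamma)|\le C\gamma^\rho$ for $\gamma\le\bar\gamma$.

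**Bias.** Take expectations in (S3). The $\xi_k$ are centered, and $|\mathbb E[\mathcal R_K]|\le C$ by Lemma S4. This gives the first bound.

**MSE.** The $\xi_k$ are orthogonal and $\mathbb E[\xi_k^2]\le C\gamma_k$. By (S3) and Lemma S4,

$$\Gamma_K^2\,\mathbb E\big[(\hat\pi^{\mathrm R}_K(f)-\pi(f))^2\big]\le C\big\{(\Gamma_K^{(1+\rho)})^2+\Gamma_K+1\big\}.$$

This proves the second bound when $\Gamma_K\ge1$. When $\Gamma_K<1$, Lemma S1 bounds the MSE by $C\le C/\Gamma_K$. $\square$

## S4 Analysis of the Randomized Rule

*Proof of Theorem 3.* Lemmas S4 and S5 apply to both rules. It is therefore enough to show that, for $f\in\mathcal P^{s-1}$, the mean $\nu_\gamma(f)$ is a polynomial in $\gamma$ with constant term $\pi(f)$, plus $o(\gamma^s)$.

*Step 1: an identity.* The law $\pi_\gamma T$ is invariant for $QT$, so (S2) gives $\nu_\gamma(\mathcal A_\gamma\Lambda f)=0$. Put $v_\gamma=\nabla\Lambda f$. Since $\Delta\Lambda=B-I$ and $\nu_\gamma B=\pi_\gamma$, this reads

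$$\nu_\gamma(f)=\langle p,f\rangle-\langle p,Fv_\gamma\rangle.$$

Integration by parts also gives $\langle\pi,\nabla U\cdot v_\gamma\rangle=\langle B\pi,f\rangle-\pi(f)$. Hence

$$\nu_\gamma(f)-\pi(f)=\langle p-B\pi,f\rangle-\big\{\langle p,Fv_\gamma\rangle-\langle\pi,\nabla U\cdot v_\gamma\rangle\big\}. \tag{S10}$$

The first term tends to zero and is covered by (S9). It remains to expand the term in braces.

*Step 2: expansion of $v_\gamma$.* We have

$$\Lambda f=J\{\Lambda f+(I-B)f\},\qquad\Lambda=-\gamma\int_0^1\beta'(-t\gamma\Delta)\,\mathrm dt.$$

Lemma S7 a) with $k=s-1$ therefore gives

$$v_\gamma\in\mathcal E_-(s-i,i)\quad\text{for every }i\ge0,\ \text{with zero constant term}. \tag{S11}$$

In particular, $v_\gamma\to0$ in $\mathcal H^s_-$.

*Step 3: expansion of $F$.* By Taylor's formula,

$$\Big|Fv_\gamma-\sum_{b<s}\frac{(-\gamma)^b}{(b+1)!}M_{b+1}:D^bv_\gamma\Big|(x)\le C\gamma^s\int_0^1\mathbb E\big[|G(x)|^{s+1}|D^sv_\gamma(x-t\gamma G(x))|\big]\mathrm dt,$$

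where $:$ denotes full contraction. For $\gamma\mathsf L\le1/2$, the maps $x\mapsto x-t\gamma G(x)$ are uniformly bi-Lipschitz. Moreover, $|G(x)|\le|G(0)|+\mathsf L|x|$, and $G(0)$ has all moments. A change of variables thus bounds the right side in $\mathcal H^0_-$ by $C\gamma^s$ times a weighted $H^s$ norm of $v_\gamma$. The same bound justifies the formula for Sobolev functions by approximation. The remainder is therefore $o(\gamma^s)$, and it remains so after pairing with $p$.

*Step 4: the remaining terms.* Up to constant factors, we are left with

$$\gamma^b\big\langle M_{b+1}(p-\mathbf 1_{\{b=0\}}\pi),D^bv_\gamma\big\rangle,\qquad0\le b<s.$$

Insert (S6) with $\ell=2s-1-b$. Its remainder is $o(\gamma^{s-(1+b)/2})$ in $\mathcal H_+^{b+1-s}$, while $D^bv_\gamma=o(\sqrt\gamma)$ in $\mathcal H_-^{s-1-b}$ by (S11). The remainder thus contributes $o(\gamma^s)$.

With $p_0=\pi$, the other terms are $\gamma^{b+j}\langle M_{b+1}p_j,D^bv_\gamma\rangle$, where $2j\le\ell$ and $(b,j)\ne(0,0)$. If $b+j>s$, such a term is $o(\gamma^s)$ by the same pairing. If $b+j\le s$, then $M_{b+1}p_j\in\mathcal H_+^{s-2j-b}$, and (S11) with $i=2(s-b-j)$ gives

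$$D^bv_\gamma\in\mathcal E_-\big(b+2j-s,\ 2(s-b-j)\big).$$

The term is then a polynomial in $\gamma$ without constant term, plus $o(\gamma^s)$. Together with (S10), this gives the required expansion of $\nu_\gamma(f)$. The proofs of Theorems 1 and 2 now apply with $\rho=m=s$. $\square$
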